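\documentclass[aps,prb,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cp}{\mathbb{C}^+}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Slowest relaxation in a sum of two free random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H=A+B$ be the sum of two traceless matrices with bounded spectra and a Haar-random relative eigenbasis, in the limit of infinite size.
We prove that $\langle A(t)A(0)\rangle$ differs from its late-time value by at most $C\|H\|\log^2(2+\|H\|t)/t$ at every time $t>0$.
The constant is universal, and no regularity of the spectra is assumed.
The worst case over $\|H\|\le1$ is at least $c/t$ at large $t$, so the bound is optimal up to the logarithms.
The spectrum of $H$ does not determine the actual rate, contrary to the asymptotic form proposed by Bellitti, Morampudi and Laumann.
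We construct a single smooth, compactly supported density of states with decompositions that relax as $t^{-\gamma}$ for each $\gamma>1$, as $1/(t\log^2t)$, and faster than every power.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that the energy of a closed quantum system is shared between two terms,
\begin{equation}
H=A+B,
\end{equation}
which are large matrices with eigenbases in generic position.
How long can they take to finish exchanging energy?
The exchange is measured by the correlator $G(t)=\avg{A(t)A(0)}$, where $A(t)=e^{iHt}Ae^{-iHt}$, and by its approach to a late-time value $A_\infty^2$.
There are several ways in which one might try to delay it.
The term $B$ could be very weak, the spectra could be fractal, or equally spaced levels could be used to produce revivals.

Bellitti, Morampudi and Laumann~\cite{BML} solved this model exactly in frequency space.
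For densities of states whose singularities are one-sided positive powers, they proposed the late-time form
\begin{equation}
\label{eq:BML}
G(t)\sim A_\infty^2+C_{A,H}\left|\avg{e^{iHt}}\right|^2 ,
\end{equation}
in which the decay law depends on $H$ alone.
This form is exact for Gaussian matrices, where it gives $t^{-3}$.
In this paper we determine, up to logarithms, how much decay survives for arbitrary spectra.

The main result is a bound that holds at every time.
For all traceless $A$ and $B$ with bounded spectra, at infinite matrix size, $G(t)$ has a limit $A_\infty^2$ and
\begin{equation}
\label{eq:upper}
\boxed{\ \left|G(t)-A_\infty^2\right|\le C\,\frac{\|H\|\log^2(2+\|H\|t)}{t}\qquad\text{for all } t>0,\ }
\end{equation}
with a numerical constant $C$.
The spectra may have atoms, singular parts, or infinitely many gaps, and $\avg{e^{iHt}}$ need not decay at all.
The power of $t$ cannot be improved: there is a numerical $c>0$ such that, for all large $t$,
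\begin{equation}
\label{eq:lower}
\boxed{\ \sup_{A,B:\ \|H\|\le1}\left(G(t)-A_\infty^2\right)\ge \frac ct .\ }
\end{equation}

The second result is that every exponent above $1$ occurs for one and the same spectrum of $H$.
We construct a compactly supported density of states $\rho_*\in C^\infty(\mathbb R)$ and, for each of the following behaviors, a pair of nonzero $A$ and $B$ whose sum has density $\rho_*$:
\begin{equation}
\label{eq:all}
\boxed{\
G(t)-A_\infty^2\ \begin{cases}
\ \sim c_\gamma\, t^{-\gamma} & \text{for any prescribed }\gamma>1,\\[2pt]
\ \sim c_*/(t\log^2t), & \\[2pt]
\ =O(t^{-m}) & \text{for every } m,
\end{cases}\ }
\end{equation}
with $c_\gamma,c_*>0$.
For this density Eq.~\eqref{eq:BML} allows only the third behavior.
We also give counterexamples to Eq.~\eqref{eq:BML} with power-law edges.
For each integer $p\ge6$ there is a pair whose total density of states vanishes as the $p$-th power at its two edges and which relaxes as $t^{-1-1/p}$.
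The exact frequency-space solution and the Gaussian results of Ref.~\onlinecite{BML} are not affected.

The slowest exactly solved case known to us is that of two symmetric binary matrices of equal strength.
Reference~\onlinecite{BML} suggested a $1/t$ decay for projectors, but Pollock \emph{et al.}~\cite{Pollock} found $G(t)=\frac12+J_1(4t)/4t$ in this case, which decays as $t^{-3/2}$.
For a weak Wigner perturbation, relaxation at the golden rule rate was derived by Dabelow and Reimann~\cite{DR}.
It was proved by Erd\H{o}s, Henheik, Reker and Riabov~\cite{EHRR} in the kinetic limit, for states in a narrow window where the density of states is regular and positive.
Our slow examples use the same mechanism at fixed coupling, near energies where the rate vanishes.
General equilibration theorems~\cite{SF,GP} need no randomness, but they bound time averages and take the distribution of energy gaps as an input.
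The static problem of computing the conditional expectation of $A$ given $H$ is treated in Ref.~\onlinecite{FNS}.
We know of no earlier pointwise decay bound that is uniform over the spectra of $A$ and $B$.

Throughout, the matrix size is sent to infinity before any other limit.
By asymptotic freeness~\cite{V91}, $A$ and $B$ then become freely independent bounded self-adjoint operators in a von Neumann algebra with a faithful normalized trace $\avg{\,\cdot\,}$, and $\avg A=\avg B=0$.
All of our statements are about such pairs.
Any two centered, compactly supported spectral measures can be realized in this way.
We write $X\lesssim Y$ for $X\le CY$ with a numerical constant, and $X\asymp Y$ if also $Y\lesssim X$.

Section~\ref{sec:exact} puts the exact correlator in a form suited to estimates.
Section~\ref{sec:late} proves Eq.~\eqref{eq:upper}, with one step deferred to Appendix~\ref{app:res}, and Sec.~\ref{sec:temp} extends it to finite temperature.
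Section~\ref{sec:slow} constructs the examples.

\section{Exact Analysis}
\label{sec:exact}

Equation~\eqref{eq:upper} is invariant under a change of energy units, so until Sec.~\ref{sec:slow} we set $\|H\|=1$.
By freeness, $A$ is the conditional expectation of $H$ onto the algebra generated by $A$.
Hence $\|A\|\le1$, and likewise $\|B\|\le1$.

\subsection{Self-energies}

Let $f_X(z)=\avg{(z-X)^{-1}}$ be the propagator of $X$, and put $F=1/f_H$.
A \emph{Pick function} is an analytic function on the upper half-plane $\Cp$ with nonnegative imaginary part.
The subordination theorem~\cite{V93,Biane,BB} provides Pick functions $\omega_A,\omega_B$, with $\im\omega_{A,B}(z)\ge\im z$ and $\omega_{A,B}(iy)/iy\to1$ as $y\to\infty$, such that
\begin{equation}
\label{eq:sub}
f_H(z)=f_A(\omega_A(z))=f_B(\omega_B(z)),\qquad \omega_A(z)+\omega_B(z)=z+F(z).
\end{equation}
The self-energies of Ref.~\onlinecite{BML} are $\Sigma_A=\omega_A-F=z-\omega_B$ and $\Sigma_B=\omega_B-F=z-\omega_A$.

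The Nevanlinna representation gives $z-F(z)=\int\dd\nu(x)/(z-x)$, where $\nu$ is a positive measure on $[-1,1]$ of mass $\avg{H^2}\le1$.
The functions $-\Sigma_A$ and $-\Sigma_B$ are Pick functions with sum $F-z$, and they vanish at $i\infty$ because $\avg A=\avg B=0$.
Therefore $\Sigma_A$ and $\Sigma_B$ are the Cauchy transforms of two positive measures with sum $\nu$.
They extend analytically off $[-1,1]$ and have modulus at most $1/3$ for $|z|\ge4$.

\subsection{Overlaps}

Define the operators
\begin{equation}
P_z=\frac{F(z)}{\omega_A(z)-A}-1=\frac{A-\Sigma_A(z)}{z-\Sigma_B(z)-A},\qquad
Q_z=\frac{F(z)}{\omega_B(z)-B}-1 ,
\end{equation}
for $z\in\Cp$ or $|z|\ge4$.
They are traceless by Eq.~\eqref{eq:sub}, and $\|P_z\|,\|Q_z\|\le1/2$ when $|z|\ge4$.
Their overlaps and squared norms are
\begin{equation}
a(z,w)=\avg{P_zP_w^\dagger},\qquad b(z,w)=\avg{Q_zQ_w^\dagger},\qquad \alpha_z=a(z,z),\qquad\beta_z=b(z,z).
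\end{equation}
For $z,w\in\Cp$ we also introduce four differences, all of which lie in $\Cp$:
\begin{equation}
d=z-\overline w,\qquad u=\omega_A(z)-\overline{\omega_A(w)},\qquad v=\omega_B(z)-\overline{\omega_B(w)},\qquad h=F(z)-\overline{F(w)} .
\end{equation}
Equation~\eqref{eq:sub} and the resolvent identity give the first two of the relations
\begin{equation}
\label{eq:alg}
u+v=h+d,\qquad h=(1+a)u=(1+b)v,\qquad 1-ab=\frac{hd}{uv},
\end{equation}
and the third follows from them.
At $w=z$ they say $\alpha_z=(\im\omega_B-\im z)/\im\omega_A$ and $\beta_z=(\im\omega_A-\im z)/\im\omega_B$.
Together with the Cauchy--Schwarz inequality, this yields
\begin{equation}
\label{eq:CS}
\alpha_z\beta_z<1,\qquad |a|^2\le\alpha_z\alpha_w,\qquad |b|^2\le\beta_z\beta_w .
\end{equation}
Thus $|ab|<1$ always, and $|ab|\le1/4$ if one of the two points has modulus at least $4$.

\subsection{Two-point function}

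Let $R_z=(z-H)^{-1}$.
We use the factorization of the resolvent that underlies Haagerup's treatment of the $R$-transform~\cite{Haagerup}.
For $|z|\ge4$,
\begin{equation}
\begin{split}
z-H&=F\left[(1+P_z)^{-1}+(1+Q_z)^{-1}-1\right]\\
&=(\omega_A-A)(1-P_zQ_z)(1+Q_z)^{-1}=(1+Q_z)^{-1}(1-Q_zP_z)(\omega_A-A).
\end{split}
\end{equation}
Since $Q(1-PQ)^{-1}=(1-QP)^{-1}Q$, we obtain
\begin{equation}
[A,R_z]=R_z(\omega_A-A)-(\omega_A-A)R_z=\sum_{n\ge1}\left[(P_zQ_z)^n-(Q_zP_z)^n\right].
\end{equation}
By freeness, alternating words of traceless letters are orthogonal unless they have the same pattern, in which case their overlap is the product of the overlaps of the letters.
Hence
\begin{equation}
\label{eq:kernel}
\frac12\avg{[A,R_z][A,R_w]^\dagger}=\frac{ab}{1-ab} .
\end{equation}
By analytic continuation this holds whenever each of $z,w$ is in $\Cp$ or has modulus at least $4$.
By Eq.~\eqref{eq:alg} the right side equals $M/d$, where
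\begin{equation}
\label{eq:M}
M(z,w)=\frac{uv}{h}-d=\frac{\big(\Sigma_A(z)-\overline{\Sigma_A(w)}\big)\big(\Sigma_B(z)-\overline{\Sigma_B(w)}\big)}{F(z)-\overline{F(w)}} .
\end{equation}
This is a rearrangement of the frequency-space solution of Ref.~\onlinecite{BML}.
Cauchy's formula now gives
\begin{equation}
\label{eq:D}
D(t)\equiv G(0)-G(t)=\frac12\avg{[A,e^{-iHt}][A,e^{-iHt}]^\dagger}
=\frac1{4\pi^2}\int_{\mathcal C}\int_{\mathcal C}e^{-itd}\,\frac Md\,\dd z\,\dd\overline w ,
\end{equation}
where $\mathcal C$ winds once around the spectrum.

\subsection{Derivative of the kernel}

Put $a_0=\avg{P_z^2}$, $b_0=\avg{Q_z^2}$ and
\begin{equation}
K(z)=\frac1{1-a_0b_0}.
\end{equation}
The denominator is the usual stability factor of the subordination equations~\cite{BES}.
Since $|a_0|\le\alpha_z$ and $|b_0|\le\beta_z$, we have $\re K\ge1/2$ on $\Cp$ and $|K(4i)|\le2$.
In particular, $iK$ is a Pick function.

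Differentiating Eq.~\eqref{eq:sub} gives $F'=(1+a_0)\omega_A'=(1+b_0)\omega_B'$.
Equivalently, $\Sigma_A'=-a_0(1-\Sigma_B')$ and $\Sigma_B'=-b_0(1-\Sigma_A')$.
The solution is $\Sigma_A'=-a_0(1+b_0)K$ and $\Sigma_B'=-b_0(1+a_0)K$, so that
\begin{equation}
|\Sigma_A'|\le(1+\alpha_z)|K|,\qquad|\Sigma_B'|\le(1+\beta_z)|K| .
\end{equation}
From Eqs.~\eqref{eq:M} and \eqref{eq:alg},
\begin{equation}
\frac{\partial_zM}{d}=\frac{uv}{h^2d}\left[(1+a)\omega_A'+(1+b)\omega_B'-F'-(1+a)(1+b)\right]
=-\frac{b\,\Sigma_A'+a\,\Sigma_B'+ab}{h(1-ab)} ,
\end{equation}
with all derivatives taken at $z$.
As $|ab|\le|ab|^{1/2}\le(|a|+|b|)/2$ and $|K|\ge1/2$, we arrive at
\begin{equation}
\label{eq:dM}
\left|\frac{\partial_zM}{d}\right|\le2|K(z)|\,(J+J^*),\qquad
J=\frac{(1+\alpha_z)|b|}{|h(1-ab)|},\qquad J^*=\frac{(1+\beta_z)|a|}{|h(1-ab)|}.
\end{equation}
Exchanging $A$ and $B$ exchanges $J$ and $J^*$.

\section{Late Time Asymptotics}
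\label{sec:late}

Fix $T\ge2$, and set $\eta=1/T$ and $L=\log T$.
In this section $z=x+i\eta$ and $w=y+i\eta$, and integrals over $x$ or $y$ run over $[-4,4]$.
The bound \eqref{eq:upper} rests on the two estimates
\begin{equation}
\label{eq:two}
\int|K(z)|\,\dd x\lesssim L,\qquad\qquad \sup_x\int J(z,w)\,\dd y\lesssim L .
\end{equation}
We first show that they suffice, and then prove them.

\subsection{General case}

Let $T\le t\le2T$.
In Eq.~\eqref{eq:D}, deform $\mathcal C$ into the segment $[-4,4]+i\eta$ together with the two vertical rays that descend from its ends.
The integral of $|e^{-itz}|$ is $O(1)$ on the segment and $O(\eta)$ on the rays.
If $z$ or $w$ is on a ray, then $|M/d|\le1/3$.
The rays therefore contribute $O(\eta)$, and
\begin{equation}
\label{eq:Lambda}
D(t)-D(T)=\frac1{4\pi^2}\iint(\partial_x\Lambda)\,M\,\dd x\,\dd y+O(\eta),\qquad
\Lambda=\int_T^te^{-isd}\,\frac{\dd s}{s}.
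\end{equation}
Here $|e^{-isd}|\le e^4$, so an integration by parts in $s$ shows that $|\Lambda|\lesssim\eta/|d|$.

Now integrate by parts in $x$.
The boundary terms are $O(\eta)$, because $|M/d|\le1/3$ at $x=\pm4$.
Equations~\eqref{eq:dM} and \eqref{eq:two} give
\begin{equation}
|D(t)-D(T)|\lesssim\eta+\eta\iint\left|\frac{\partial_zM}{d}\right|\dd x\,\dd y\lesssim\frac{\log^2T}{T}.
\end{equation}
Applying this at $T,2T,4T,\dots$ and summing shows that $G$ has a limit and that $|G(T)-A_\infty^2|\lesssim T^{-1}\log^2T$.
For times below $2$ it is enough that $|G|\le1$.
This gives Eq.~\eqref{eq:upper}.

\subsection{Pick functions}

Every Pick function $\Phi$ has a representation
\begin{equation}
\Phi(w)=\re\Phi(4i)+\int_{\mathbb R\cup\{\infty\}}\frac{16+sw}{4(s-w)}\,\dd\mu(s),
\end{equation}
where $\mu$ is positive and has mass $\im\Phi(4i)$.
The integral over $y$ of the modulus of the kernel is $O(L)$, uniformly in $s$.
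Hence
\begin{equation}
\label{eq:pick}
\int|\Phi(y+i\eta)|\,\dd y\lesssim|\Phi(4i)|\,L .
\end{equation}
The choice $\Phi=iK$ proves the first estimate in Eq.~\eqref{eq:two}.

For fixed $z$, each of $-1/\overline d$, $-1/\overline u$, $-1/\overline v$ and $-1/\overline h$ is a Pick function of $w$ with modulus at most $1/\im w$.
So we also have
\begin{equation}
\label{eq:four}
\int\left(\frac1{|d|}+\frac1{|u|}+\frac1{|v|}+\frac1{|h|}\right)\dd y\lesssim L .
\end{equation}

\subsection{Terms of unequal strength}

From now on $z$ is fixed, and $\alpha=\alpha_z$, $\beta=\beta_z$.
The factor $1+\alpha$ in $J$ can be large, for instance when $B$ is weak.
We show that it is compensated on average:
\begin{equation}
\label{eq:unequal}
(1+\alpha)\int\left|\frac bh\right|\dd y\lesssim L .
\end{equation}

Let $\mu_B$ be the spectral measure of $B$, and let $\Pi$ be the projection onto the constants in $L^2(\mu_B)$.
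On this space define
\begin{equation}
S=\left(B+F(z)\Pi-\overline{\omega_B(w)}\right)^{-1}.
\end{equation}
The operator being inverted has imaginary part at least $\im w$.
For each vector $\psi$, the function $w\mapsto(\psi,S^\dagger\psi)$ is therefore a Pick function bounded by $\|\psi\|^2/\im w$.
By Eq.~\eqref{eq:pick} and polarization, the symmetric bilinear form $S[\psi_1,\psi_2]=\int\psi_1\,S\psi_2\,\dd\mu_B$ satisfies
\begin{equation}
\label{eq:S}
\int\big|S[\psi_1,\psi_2]\big|\,\dd y\lesssim\|\psi_1\|\,\|\psi_2\|\,L .
\end{equation}

The formula for a rank-one perturbation, with $f_B(\overline{\omega_B(w)})=1/\overline{F(w)}$, gives $S[1,1]=1/h$.
The vector $e=1+Q_z$ obeys $\Pi e=1$ and $(\omega_B(z)-B)e=F(z)$, so $Se=e/v$.
Thus $S[1,e]=1/v$ and $S[e,e]=(1+b_0)/v$.
Expanding $S[e-1,e-1]$, we find
\begin{equation}
\frac bh=\frac1v-\frac1h=\frac{b_0}{v}-S[Q_z,Q_z].
\end{equation}
By Eqs.~\eqref{eq:four} and \eqref{eq:S}, the first expression gives $\int|b/h|\,\dd y\lesssim L$, and the second gives $\int|b/h|\,\dd y\lesssim\beta L$.
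Since $(1+\alpha)\min(1,\beta)\le1+\alpha\beta\le2$, Eq.~\eqref{eq:unequal} follows.

\subsection{Small denominators}
\label{sec:small}

It remains to control the factor $1/(1-ab)$ in $J$.
Let $\delta$ and $\epsilon$ be the small numerical constants chosen in Appendix~\ref{app:res}, and set
\begin{equation}
\sigma=\frac{|1+a|}{\sqrt{1+\alpha}} .
\end{equation}
We divide the range of $y$ into three sets.

\paragraph{$|1-ab|\ge\delta^2$.}
This set contributes $O(L)$ to $\int J\,\dd y$ by Eq.~\eqref{eq:unequal}.

\paragraph{$|1-ab|<\delta^2$ and $\sigma\ge\epsilon$.}
Equation~\eqref{eq:alg} gives $bv=u-d$, and hence the identity
\begin{equation}
J=\frac1{\sigma^2}\left|\frac1d-\frac1u\right| .
\end{equation}
This set contributes $O(L)$ by Eq.~\eqref{eq:four}.

\paragraph{$|1-ab|<\delta^2$ and $\sigma<\epsilon$.}
We call this the resonant set.
On it the inequalities \eqref{eq:CS} are nearly saturated, which forces the points where $J$ is large to cluster.
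Appendix~\ref{app:res} divides the set into a bounded number of pieces, such that any two points of one piece satisfy
\begin{equation}
\label{eq:cluster}
|y-y'+2i\eta|\lesssim\frac1{J(y)}+\frac1{J(y')} .
\end{equation}
Taking $y'=y$ gives $J\le C/\eta$.
Also, the part of a piece where $J>\ell$ has diameter $O(1/\ell)$.
The integral of $J$ over a piece is therefore $\lesssim1+\int_1^{C/\eta}\dd\ell/\ell\lesssim L$.

This proves the second estimate in Eq.~\eqref{eq:two}, and completes the proof of Eq.~\eqref{eq:upper}.

\section{Finite Temperature}
\label{sec:temp}

At inverse temperature $\tau\ge0$ the correlator is $G_\tau(t)=\avg{e^{-\tau H}A(t)A}/\avg{e^{-\tau H}}$.
Cyclicity of the trace gives
\begin{equation}
\avg{e^{-\tau H}}\left(G_\tau(0)-\overline{G_\tau(t)}\right)=\frac12\avg{[A,e^{-(\tau+it)H}][A,e^{-iHt}]^\dagger}.
\end{equation}
The right side is the integral in Eq.~\eqref{eq:D} with an extra factor $e^{-\tau z}$, whose modulus is at most $e^{4\tau}$ on our contour.
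Equation~\eqref{eq:Lambda} then holds for this quantity with an error $O(e^{4\tau}\eta)$ and with
\begin{equation}
\Lambda=e^{-\tau z}\int_T^te^{-isd}\,\frac{\dd s}{s-i\tau},\qquad|\Lambda|\lesssim\frac{e^{4\tau}\eta}{|d|}.
\end{equation}
The remaining steps are the same, and $\avg{e^{-\tau H}}\ge1$ by Jensen's inequality.
So $G_\tau(t)$ has a limit, and its distance from the limit obeys Eq.~\eqref{eq:upper} with $C$ replaced by $Ce^{4\tau\|H\|}$.

\section{Slowly Relaxing Decompositions}
\label{sec:slow}

\subsection{A solvable family}

Let $m\ge1$ be an integer, and let $g_A,g_B\in C^{m+3}(\mathbb R)$ be nonnegative and supported in $[-1,1]$.
There is a centered, freely infinitely divisible law whose free cumulant of order $n+2$ is $\int\xi^ng_A(\xi)\,\dd\xi$ for every $n\ge0$.
It is the law of the sum of a creation, an annihilation and a gauge operator on the full Fock space over $L^2(g_A\,\dd\xi)$ (Ref.~\onlinecite{NS}, Lecture 13), and that sum has norm at most $1+2(\int g_A)^{1/2}$.
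Give $A$ this law, and define $B$ in the same way from $g_B$.
Free cumulants add, so the law of $H$ depends only on $g=g_A+g_B$, and $\|H\|\le1+2(\int g)^{1/2}$.

Define
\begin{equation}
\varphi_{A,B}(\zeta)=\int\frac{g_{A,B}(\xi)}{\zeta-\xi}\,\dd\xi,\qquad Z(\zeta)=\zeta+\varphi_A(\zeta)+\varphi_B(\zeta).
\end{equation}
The self-energy is the generating function of the free cumulants evaluated at $f_H$.
Hence
\begin{equation}
\label{eq:inverse}
\Sigma_{A,B}(z)=\varphi_{A,B}(F(z)),\qquad Z(F(z))=z,
\end{equation}
for large $|z|$ and, by continuation, on $\Cp$.
The Cauchy transform of a compactly supported Lipschitz function is continuous up to the real axis.
So $\varphi_A$ and $\varphi_B$ have $m+2$ bounded continuous derivatives on the closed upper half-plane.
On the real axis we use the boundary values from above, for which $\im\varphi_{A,B}=-\pi g_{A,B}$.

We assume that $g$ is small enough that $|Z'-1|\le1/2$ on $\Cp$, and prove that for $t\ge1$
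\begin{equation}
\label{eq:golden}
\boxed{\ G(t)-A_\infty^2=\int_{g>0}\frac{g_A(\xi)g_B(\xi)}{g(\xi)}\,|Z'(\xi)|^2\,e^{-2\pi g(\xi)t}\,\dd\xi+O(t^{-m}).\ }
\end{equation}
The constant in the error depends only on $m$ and on an upper bound for the $C^{m+3}$ norms of $g_A$ and $g_B$.
Each $\xi$ thus relaxes at a golden rule rate $2\pi g(\xi)$.
The rates are fixed by $H$, but their weights depend on the decomposition.

To derive Eq.~\eqref{eq:golden}, take $\mathcal C$ to be a large circle in Eq.~\eqref{eq:D}, differentiate in $t$, and substitute $z=Z(\zeta_1)$, $w=Z(\zeta_2)$.
With $E=Z'e^{-itZ}$, Eqs.~\eqref{eq:M} and \eqref{eq:inverse} give
\begin{equation}
\label{eq:Dprime}
D'(t)=\frac{-i}{4\pi^2}\iint E(\zeta_1)\overline{E(\zeta_2)}\,
\frac{\big(\varphi_A(\zeta_1)-\overline{\varphi_A(\zeta_2)}\big)\big(\varphi_B(\zeta_1)-\overline{\varphi_B(\zeta_2)}\big)}{\zeta_1-\overline{\zeta_2}}\,\dd\zeta_1\,\dd\overline{\zeta_2}.
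\end{equation}
The integrand is analytic in $\zeta_1$ and $\overline{\zeta_2}$ off $[-1,1]$, since the zero of the denominator is removable.
Deform both contours to $\zeta(\xi)=\xi-i\chi(\xi)+i0$, $\xi\in\mathbb R$.
Here $\chi\ge0$ is a fixed smooth function that vanishes on $[-3,3]$ and equals $|\xi|$ for large $|\xi|$.
By reflection $\re Z'\ge1/2$ in both half-planes, so on this contour
\begin{equation}
\label{eq:phase}
\im Z\le-\chi/2,\qquad\re Z'\ge1/2 .
\end{equation}

Choose a smooth real cutoff $\theta$, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$.
Split the integral using $\theta(\xi_1)\theta(\xi_2)$ and its complement.
On the support of the complement, either $|\xi_1-\xi_2|\ge1/2$ or both $|\xi_j|\ge3/2$.
In both cases the fraction in Eq.~\eqref{eq:Dprime} has $m+2$ bounded derivatives.
By Eq.~\eqref{eq:phase}, $m+1$ integrations by parts in $\xi_1$ show that this part is $O(t^{-m-1})$.

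In the other part both contours are on the real axis.
Expand the numerator into four products and write
\begin{equation}
\frac1{\xi_1-\xi_2+i0}=-i\int_0^\infty e^{is(\xi_1-\xi_2)}\,\dd s .
\end{equation}
Each term becomes an integral over $s>0$ of a product $I_\psi(s)\overline{I_{\psi'}(s)}$, where
\begin{equation}
I_\psi(s)=\int e^{is\xi-itZ(\xi)}\,\theta Z'\psi\,\dd\xi,\qquad\psi,\psi'\in\{1,\varphi_A,\varphi_B,\varphi_A\varphi_B\}.
\end{equation}
The limit $+i0$ is justified by $L^2$ convergence of the functions $\theta E\psi$.
For $s\le0$ we have $|s-tZ'|\ge|s|+t/2$, and integration by parts gives $I_\psi(s)=O((t+|s|)^{-m-1})$.
We may therefore extend the $s$ integral to the whole line at a cost $O(t^{-2m-1})$.
By Plancherel's theorem, this replaces $1/(\xi_1-\xi_2+i0)$ with $-2\pi i$ times the delta function.
On the diagonal the numerator is $-4\pi^2g_Ag_B$, and $|E|^2=|Z'|^2e^{-2\pi gt}$.
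Thus
\begin{equation}
D'(t)=2\pi\int g_Ag_B\,|Z'|^2e^{-2\pi gt}\,\dd\xi+O(t^{-m-1}).
\end{equation}
Integration from $t$ to $\infty$ gives Eq.~\eqref{eq:golden}.

We also need the regularity of the density of states.
Suppose that $g(0)>0$.
Since $|Z(\zeta_1)-Z(\zeta_2)|\ge|\zeta_1-\zeta_2|/2$ on $\Cp$, Eq.~\eqref{eq:inverse} shows that $F$ is Lipschitz.
The relation $F'=1/Z'(F)$ then makes it $C^{m+2}$ on the closed upper half-plane.
It has no zero there, because $F(z)=0$ would imply $\im z=\im Z(0)=-\pi g(0)<0$.
Consequently $H$ has a density
\begin{equation}
\label{eq:rho}
\rho_H=\frac{\im F}{\pi|F|^2}\in C^{m+2}(\mathbb R).
\end{equation}
A similar persistence of non-square-root edges at weak coupling is known for deformed Wigner matrices~\cite{LS}.

\subsection{Example: one density of states, all exponents}

For $|\xi|<1$ put $r=1/(1-\xi^2)$ and $g_*(\xi)=c_0e^{-r}$, and set $g_*=0$ elsewhere.
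Fix $c_0>0$ small enough that $|Z'-1|\le1/2$ and $\int g_*\le1$.
By Eq.~\eqref{eq:rho}, the corresponding density of states $\rho_*$ is smooth on $\mathbb R$, and it has compact support.
So $\avg{e^{iHt}}$ decays faster than every power.

Let $g_A=\lambda g_*$ and $g_B=(1-\lambda)g_*$, where $\lambda(\xi)$ is smooth with values in $[0,1]$.
Every such choice gives the same $\rho_*$, and Eq.~\eqref{eq:golden} holds for every $m$.
For even $\lambda$ the integral in it is
\begin{equation}
\label{eq:r}
c_0\int_1^\infty\lambda(1-\lambda)\,|Z'|^2\,e^{-r}\exp\left(-2\pi c_0te^{-r}\right)\frac{\dd r}{r^2\sqrt{1-1/r}} .
\end{equation}
Any bounded range of $r$ contributes an amount exponentially small in $t$.
The asymptotics are therefore set by $r\to\infty$, and follow from the substitution $q=2\pi c_0te^{-r}$.

Given $\gamma>1$, choose $\lambda=c_1r^2e^{-(\gamma-1)r}$, with $c_1>0$ small enough that $\lambda\le1/2$.
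Taking $m>\gamma$, we get
\begin{equation}
G(t)-A_\infty^2\sim c_0c_1|Z'(1)|^2\,\frac{\Gamma(\gamma)}{(2\pi c_0t)^{\gamma}} .
\end{equation}
The equal split $\lambda=1/2$ gives
\begin{equation}
G(t)-A_\infty^2\sim\frac{|Z'(1)|^2}{8\pi t}\int_0^{2\pi c_0t/e}\frac{e^{-q}\,\dd q}{\log^2(2\pi c_0t/q)}\sim\frac{|Z'(1)|^2}{8\pi\,t\log^2t}.
\end{equation}
Finally, if $\lambda$ is nonzero and supported in $[-1/2,1/2]$, the integral \eqref{eq:r} is exponentially small, and $G(t)-A_\infty^2=O(t^{-m})$ for every $m$.
This proves Eq.~\eqref{eq:all}.

\subsection{Example: power-law edges}

Let $p\ge6$ be an integer.
Take $g=c_0(1-\xi^2)^p$ on $[-1,1]$, with $c_0$ small, and $g_A=g_B=g/2$.
Equation~\eqref{eq:golden} applies with $m=p-4\ge2$.
Near the endpoints $g$ is asymptotic to a multiple of $(1-|\xi|)^p$, so
\begin{equation}
G(t)-A_\infty^2\sim c_p\,t^{-1-1/p},\qquad c_p>0 .
\end{equation}

To find the density of states, write $F(x)=\xi+iy$ for real $x$.
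Then
\begin{equation}
0=\im Z(\xi+iy)=-\pi g(\xi)+\int_0^y\re Z'(\xi+is)\,\dd s .
\end{equation}
So $y>0$ exactly when $|\xi|<1$, and $y\sim\pi g(\xi)/\re Z'(\xi)$ as $\xi$ approaches $\pm1$ from inside.
Moreover $\dd\xi/\dd x=\re(1/Z')$ is continuous and bounded below by a positive constant.
By Eq.~\eqref{eq:rho}, $\rho_H$ is positive and analytic on one open interval, and vanishes as the $p$-th power of the distance to either end.
Its smoothness gives $|\avg{e^{iHt}}|^2=O(t^{-2p+4})$, so Eq.~\eqref{eq:BML} fails.
In this family, flatter edges make the relaxation slower.

\subsection{Example: the worst case at a given time}

Given $t\ge1$, take $g_A=g_B=g_*/2t$.
Then $\|H\|\le3$, and the error in Eq.~\eqref{eq:golden} is uniform over these choices.
With $m=2$ and $|Z'|\ge1/2$,
\begin{equation}
\label{eq:worst}
G(t)-A_\infty^2\ge\frac1{16\,t}\int g_*e^{-2\pi g_*}\,\dd\xi-O(t^{-2}).
\end{equation}
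Dividing $A$ and $B$ by $3$ and multiplying the time by $3$ proves Eq.~\eqref{eq:lower}.

\section{Discussion}

The worst-case relaxation exponent of a bounded free pair is exactly $1$.
Our upper and lower bounds differ by a factor $\log^2t$, which we have not been able to remove.
One logarithm comes from each estimate in Eq.~\eqref{eq:two}.
Both estimates take absolute values inside an oscillatory integral, so they may be wasteful.

The norm of $H$ in Eq.~\eqref{eq:upper} cannot be replaced by the width $\avg{H^2}^{1/2}$.
The pair in Eq.~\eqref{eq:worst} has $\avg{H^2}=t^{-1}\int g_*$.
Its correlator is thus still a fixed fraction of $\avg{H^2}$ above the plateau at a time when $t\avg{H^2}^{1/2}$ is arbitrarily large.

Equation~\eqref{eq:golden} also indicates what Eq.~\eqref{eq:BML} leaves out.
The latter was obtained by expanding in powers of the density of states and transforming term by term.
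In our examples the density near an edge is comparable to $g$, and the tail comes from the region $gt\sim1$, where no finite expansion of $e^{-2\pi gt}$ is accurate.
It would be interesting to know whether out-of-time-ordered correlators of $A$ obey a bound like Eq.~\eqref{eq:upper} for arbitrary spectra.

\appendix

\section{The resonant set}
\label{app:res}

Here we prove Eq.~\eqref{eq:cluster}.
Recall that $z$ is fixed, and that $|1-ab|<\delta^2$ and $\sigma<\epsilon$ on the resonant set.
Divide this set according to whether $|1+a|\le\delta$, and further so that $\arg a$ varies by at most $\delta$ on each piece.
This gives $O(1/\delta)$ pieces.
We choose $\delta\le1/4$ first and $\epsilon$ afterwards.

Let $w=y+i\eta$ and $w'=y'+i\eta$ belong to one piece.
In this appendix unmarked quantities refer to the pair $(z,w)$, primed ones to $(z,w')$, and those with a tilde to $(w,w')$.
Equation~\eqref{eq:alg} holds for each pair.
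Our goal is $|\tilde d|\lesssim1/J+1/J'$.

\subsection{Three comparisons}

First, since $\omega_A$ takes values in $\Cp$,
\begin{equation}
\label{eq:tri}
\big||u|-|u'|\big|\le|\tilde u|\le|u|+|u'| .
\end{equation}
The left inequality follows from $|u-u'|=|\omega_A(w)-\omega_A(w')|\le|\tilde u|$.
The right one follows from $u'-\overline u=\tilde u+2i\im\omega_A(z)$.
The same holds for $v$, $h$ and $d$.
In particular, $|\tilde u|\le\frac12(|u|+|u'|)$ implies $|u|\asymp|u'|$, and similarly for the other three.

Second, $ab$ is the inner product of $P_z\otimes Q_z$ and $P_w\otimes Q_w$, which lie in the unit ball of a Hilbert space by Eq.~\eqref{eq:CS}.
On the closed unit ball, $|1-(\psi_1,\psi_2)|^{1/2}$ satisfies the triangle inequality (Ref.~\onlinecite{Rudin}, Proposition 5.1.2).
Hence
\begin{equation}
\label{eq:ball}
|1-\tilde a\tilde b|\le2|1-ab|+2|1-a'b'| .
\end{equation}

Third, the four numbers $|a|/\sqrt{\alpha\alpha_w}$, $|b|/\sqrt{\beta\beta_w}$, $\sqrt{\alpha\beta}$ and $\sqrt{\alpha_w\beta_w}$ are at most $1$, and their product is $|ab|>1-\delta^2$.
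Each therefore exceeds $1-\delta^2$, and
\begin{equation}
\label{eq:sizes}
|a|\asymp\frac1{|b|}\asymp\sqrt{\alpha\alpha_w}.
\end{equation}
It also follows that the unit vector $P_w/\sqrt{\alpha_w}$ is within $\sqrt2\,\delta$ of $e^{-i\arg a}P_z/\sqrt\alpha$.
The same is true for $w'$, and the two phases differ by at most $\delta$.
Thus $\tilde a=\sqrt{\alpha_w\alpha_{w'}}\,(1+O(\delta))$.
Equation~\eqref{eq:ball} then gives $\tilde b=(1+O(\delta))/\sqrt{\alpha_w\alpha_{w'}}$.
For small $\delta$ both have positive real part, so
\begin{equation}
\label{eq:positive}
|1+\tilde a|\asymp1+\sqrt{\alpha_w\alpha_{w'}},\qquad|1+\tilde b|\asymp1+\frac1{\sqrt{\alpha_w\alpha_{w'}}} .
\end{equation}

\subsection{Pieces with $|1+a|\le\delta$}

In this case, as above, the implied constants do not depend on $\delta$ once it is small.
We have $|a|\asymp|b|\asymp1$, and so $\alpha_w\asymp\alpha_{w'}\asymp1/\alpha$ by Eq.~\eqref{eq:sizes}.
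The identity
\begin{equation}
\label{eq:1b}
1+b=(1-ab)+b(1+a)
\end{equation}
gives $|1+b|\le2\delta$.
Therefore $|h|\le2\delta\min(|u|,|v|)$, and likewise for the primed quantities.

By Eqs.~\eqref{eq:positive} and \eqref{eq:tri},
\begin{equation}
|\tilde u|\lesssim|\tilde h|\le|h|+|h'|\le2\delta(|u|+|u'|).
\end{equation}
For small $\delta$ this implies $|u|\asymp|u'|$.
In the same way $|v|\asymp|v'|$.

Next use Eq.~\eqref{eq:ball}, the relation $1-ab=hd/uv$, and $|1+\tilde b|\asymp1+\alpha$:
\begin{equation}
\label{eq:caseA}
|\tilde d|=\frac{|\tilde h|\,|1-\tilde a\tilde b|}{|1+\tilde a|\,|1+\tilde b|}
\lesssim\frac{(|h|+|h'|)(|hd|+|h'd'|)}{(1+\alpha)|uv|}.
\end{equation}
The right side is $\lesssim\delta^2(|d|+|d'|)$, so $|d|\asymp|d'|$ for small $\delta$.
We now fix $\delta$.
Returning to Eq.~\eqref{eq:caseA},
\begin{equation}
|\tilde d|\lesssim\frac{(|h|^2+|h'|^2)\,|d|}{(1+\alpha)|uv|}\asymp\frac1J+\frac1{J'},
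\end{equation}
because $J=(1+\alpha)|buv|/|h^2d|$.

\subsection{Pieces with $|1+a|>\delta$}

Now the implied constants may depend on the fixed $\delta$, but not on $\epsilon$.
Take $\epsilon\le\delta/2$, so that $\sigma<\epsilon$ forces $\alpha>1$.
Since $|1+a|\asymp1+|a|$, Eq.~\eqref{eq:sizes} gives $\sqrt{\alpha_w}\lesssim\sigma$.

We also have $|1+a|/|a|\ge\delta/(1+\delta)$, and hence $|b(1+a)|\ge\delta(1-\delta)\ge2\delta^2$.
Equation~\eqref{eq:1b} then gives $|1+b|\asymp|b(1+a)|$.
With Eqs.~\eqref{eq:alg} and \eqref{eq:sizes}, it follows that
\begin{equation}
|u|\asymp\frac{|v|}{\sqrt{\alpha\alpha_w}},\qquad
|1-ab|=\frac{|1+a|\,|d|}{|v|}\asymp\frac{\sqrt\alpha\,\sigma|d|}{|v|},\qquad
J=\frac{(1+\alpha)|b|}{|(1+a)(1+b)d|}\asymp\frac1{\sigma^2|d|}.
\end{equation}

Equations~\eqref{eq:tri} and \eqref{eq:positive} yield
\begin{equation}
|\tilde v|=|\tilde u|\,\frac{|1+\tilde a|}{|1+\tilde b|}\lesssim\sqrt{\alpha_w\alpha_{w'}}\,(|u|+|u'|)\lesssim\frac{\sigma'|v|+\sigma|v'|}{\sqrt\alpha}.
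\end{equation}
This is $\lesssim\epsilon(|v|+|v'|)$, so $|v|\asymp|v'|$ for small $\epsilon$.
Using Eq.~\eqref{eq:ball} once more,
\begin{equation}
|\tilde d|=\frac{|\tilde v|\,|1-\tilde a\tilde b|}{|1+\tilde a|}\lesssim(\sigma+\sigma')\left(\sigma|d|+\sigma'|d'|\right).
\end{equation}
This is $\lesssim\epsilon^2(|d|+|d'|)$, so $|d|\asymp|d'|$ for small $\epsilon$, which we now fix.
We conclude that
\begin{equation}
|\tilde d|\lesssim\sigma^2|d|+\sigma'^2|d'|\asymp\frac1J+\frac1{J'} .
\end{equation}
This proves Eq.~\eqref{eq:cluster} on every piece.

\end{document}
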